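# What Mean Homogeneity Identifies in Confounded Off-Policy Evaluation, and at What Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to use an instrumental variable (IV) for off-policy evaluation (OPE) is to assume that the unmeasured confounder does not modify the action's effect on the mean of the next state. We ask what this assumption delivers when the state is a vector of $d$ binary coordinates. By itself, it does not identify the policy value. It does so when the coordinates evolve independently given the state, the action and an arbitrary confounder. Even then, the existing reweighting formula can diverge. The correct Bellman equation shifts the next state and evaluates the value function outside the state space. We then determine the statistical cost of this shift. With $n$ trajectories, linear function approximation, effects of Euclidean norm at most $\lambda\in[1,\sqrt d]$, and $d\le \exp(\log^{3/4}n)$, the minimax error is, up to constant factors,
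$$n^{-1/2}\exp\Big\{\Theta\big(\min\{\lambda\sqrt d,\ \lambda^{1/2}\log^{3/4}n,\ \log n\}\big)\Big\}.$$
In high dimension, it is attained by adding noise to the next state and extrapolating the noise away.

*Keywords: Instrumental Variables, Off-Policy Evaluation, Factored Markov Decision Processes, Unmeasured Confounding, Minimax Rates.*

## 1 Introduction

OPE uses logged trajectories to estimate the long-run reward of a policy that was not deployed. When the logged actions are confounded, a randomized instrument can help, but a further restriction is needed for point identification. Xu et al. (2023) proposed an attractive one: the confounder has no additive interaction with the action in the *means* of the reward and the next state. We call this mean homogeneity. From it they derived a formula that reweights the observed transitions according to the instrument.

Consider their advertising application, with a consumer described by many indicators, such as activity on each media channel. Mean homogeneity says that an ad moves the probability of each indicator by an amount that does not depend on the confounder. The value function, however, depends on the indicators jointly. Does a restriction on $d$ means control a dynamic program on $2^d$ states? If so, how much data does it take?

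Our answer has three parts.

**Firstly**, reweighting fails for vector states. Under the assumptions stated by Xu et al. (2023), the value need not be identified. Their proof requires homogeneity of the whole next-state distribution. In a factored model where the action affects at least three coordinates, that stronger condition rules out confounding altogether.

**Secondly**, mean homogeneity is nevertheless sufficient in factored models. We give a new Bellman equation that needs no proxy, no model for compliance and no bound on the complexity of the confounder.

**Finally**, our main result gives the minimax rate up to constants in the exponent. The worst-case asymptotic variance is exponential in $\lambda\sqrt d$, yet $\exp\{O(\lambda^2)\}+O(d)$ trajectories suffice for any fixed accuracy. In high dimension, root-$n$ estimation is impossible even if the mean effects are known.

Section 2 discusses earlier work, and Section 3 sets up the model. Sections 4 and 5 treat identification and estimation. Section 6 gives two extensions, and Section 7 lists open questions. The theorems are proved in the Supplementary Material.

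## 2 Related Works

### 2.1 Instrumental Variables in Sequential Decision Making

In a single stage, an instrument alone yields only bounds (Balke and Pearl, 1997). Wang and Tchetgen Tchetgen (2018) identify the average effect when either the effect or the compliance is homogeneous. Michael et al. (2020) and Fu et al. (2022) use homogeneous compliance in sequential problems, while Xu et al. (2023) use homogeneous effects. Liao et al. (2024) assume additive Gaussian confounding, which is not available for binary coordinates. Chen and Zhang (2021) work with bounds.

### 2.2 Conditional Independence and Unmeasured Confounding

Conditionally independent coordinates are standard in factored Markov decision processes (MDPs; Kearns and Koller, 1999). Conditional independence also drives identification from proxies or parallel outcomes (Deaner, 2023; Zhou et al., 2024). Yao and Yin (2026) combine proxies with an instrument in a single stage. Those methods need measurements that are informative about the confounder, and ours does not. Subtracting the treatment effect from the outcome comes from structural mean models (Robins, 1994). We apply that idea inside a multilinear extension to recover a joint law.

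### 2.3 Noise Extrapolation

Adding noise and extrapolating backward is the idea of SIMEX (Cook and Stefanski, 1994; Küchenhoff et al., 2006) and of zero-noise extrapolation (Temme et al., 2017). Chebyshev nodes are a classical choice for extrapolation. The closest minimax results we know concern population recovery (Polyanskiy et al., 2017; De et al., 2017), where all bit-flip noise is removed to estimate point probabilities. Our problem amounts to removing a little noise for an arbitrary bounded function, and it has a different rate. Our lower bound borrows the random codebook of wiretap coding (Wyner, 1975).

## 3 Preliminaries

The state space is $\mathcal S=\{0,1\}^d$. The instrument $Z_t$ and the action $A_t$ are binary. The unobserved confounder $U_t$ takes values in an arbitrary space. The reward is $R_t=r(S_t)$ for a known $r:\mathcal S\to[0,1]$, so a conversion indicator is treated as one of the coordinates.

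We observe $n$ i.i.d. trajectories with $T$ transitions each, started from $S_0\sim\nu$. We write $(S,Z,A,S')$ for a generic transition. Unconditional expectations of a generic transition also average over the $T$ times.

Let $P(\cdot|s,a,u)$ be the transition law. A target policy $\pi(a|s)$ draws the action independently of $U_t$ given $S_t$. Let $P^\pi$ be the resulting transition operator on $\mathcal S$. For $0<\gamma<1$, our target is
$$\eta^\pi=\mathbb E\,V^\pi(S_0),\qquad V^\pi=\sum_{t\ge0}\gamma^t(P^\pi)^t r.$$

Let $p_z^A(s)=\mathbb E[A|S=s,Z=z]$. Theorem 1 of Xu et al. (2023) replaces $P^\pi$ in this series by
$$W^\pi f(s)=\sum_z c(z|s)\,\mathbb E[f(S')|S=s,Z=z],\qquad c(1|s)=1-c(0|s)=\frac{\pi(1|s)-p_0^A(s)}{p_1^A(s)-p_0^A(s)}.$$

For a scalar- or vector-valued $f$ on $\mathcal S$, define its multilinear extension by
$$\tilde f(w)=\sum_{x\in\mathcal S}f(x)P_w(x),\qquad P_w(x)=\prod_i w_i^{x_i}(1-w_i)^{1-x_i},\qquad w\in\mathbb C^d.$$
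If $X$ is a bounded random vector with independent coordinates, then
$$\mathbb E\tilde f(X)=\tilde f(\mathbb EX).\tag{1}$$
Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm.

## 4 Identification

**Assumption 1. (IV Assumptions)**

(a) Given the past and $S_t=s$, the variables $U_t$ and $Z_t$ are independent, with laws depending only on $s$. Moreover, $p_z(1|s):=\mathbb P(Z_t=1|S_t=s)\in(0,1)$. Next, $A_t\sim\mathrm{Ber}\{b(s,Z_t,U_t)\}$ and $S_{t+1}\sim P(\cdot|s,A_t,U_t)$.

(b) $p_1^A(s)\ne p_0^A(s)$ for all $s$.

**Assumption 2. (Mean Homogeneity)** The mean of $P(\cdot|s,a,u)$ has the form $g(s,u)+a\tau(s)$.

**Assumption 3. (Factored Transitions)** Each $P(\cdot|s,a,u)$ is a product measure.

Assumptions 1–2 describe the model of Xu et al. (2023), and Assumption 2 is their Assumption 1(g). Assumption 3 says that $U_t$ contains the shocks shared by the coordinates. It leaves the observed coordinates free to be strongly dependent.

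**Proposition 1.** *Let $d=2$.*

*(a) Assumptions 1–2 do not identify $\eta^\pi$.*

*(b) There is a model satisfying Assumptions 1–3 in which $\sum_t\gamma^t(W^\pi)^tr$ differs from $V^\pi$ for $\gamma<1/2$ and diverges for $\gamma\ge1/2$.*

*Proof.* Let $U$ and $Z$ be fair bits and let $A=ZU$, so that the ad is shown when we bid and are not outbid. Let $\pi$ always choose action 1. Put $\chi(s)=(-1)^{s_1+s_2}$ and $r=(1+\chi)/2$.

For (a), let $S'$ be uniform unless $(A,U)=(1,0)$. In that case, let it be uniform on $\{00,11\}$ in one model and on $\{01,10\}$ in another. Both models have $\tau=0$ and the same observed law. However, $P^\pi r$ is $3/4$ in the first and $1/4$ in the second.

For (b), let $S_1'=A$. Let $S_2'=U$ if $\chi(s)=1$, and $S_2'=1-U$ otherwise. Then $\tau=(1,0)$, $c(1|s)=2$ and $c(0|s)=-1$. Given $Z=1$, we have $\chi(S')=\chi(s)$. Given $Z=0$, and also under $\pi$, $\chi(S')$ is a fair sign. Hence $W^\pi\chi=2\chi$, whereas $P^\pi\chi=0$. ∎

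**Remark 1.** Step 2 of the identification proof in Xu et al. (2023) applies mean homogeneity to the probabilities of individual next states. This is valid for a single binary state or a one-hot state. In general, it requires $P(\cdot|s,1,u)-P(\cdot|s,0,u)$ to be free of $u$. The next theorem shows how restrictive that repair is.

**Theorem 1. (Rigidity)** *Suppose Assumptions 1–3 hold and $\tau(s)$ has at least three nonzero entries.*

*(a) If $P(\cdot|s,1,u)-P(\cdot|s,0,u)$ is free of $u$, then so is $P(\cdot|s,a,u)$.*

*(b) If $W^\pi(\cdot|s)=P^\pi(\cdot|s)$ for two different values of $\pi(1|s)$, then the unadjusted contrast $\mathbb E[S'|s,A=1]-\mathbb E[S'|s,A=0]$ already equals $\tau(s)$.*

Thus reweighting recovers the transitions of all policies only when the instrument was not needed to find $\tau$. The value is nevertheless identified.

**Theorem 2. (Identifiability)** *Under Assumptions 1–3,*
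$$\tau(s)=\frac{\mathbb E[S'|s,Z=1]-\mathbb E[S'|s,Z=0]}{p_1^A(s)-p_0^A(s)},$$
*and for every $f$,*
$$P^\pi f(s)=\sum_a\pi(a|s)\,\mathbb E\big[\tilde f\{S'+(a-A)\tau(s)\}\,\big|\,S=s\big].\tag{2}$$
*Hence the law of $(Z,A,S')$ given $S$ determines $V^\pi$, as the unique solution of $V=r+\gamma P^\pi V$.*

**Remark 2.** The shifted state in (2) generally lies outside $[0,1]^d$. There, $\tilde f$ can be exponentially larger than $f$. Identification therefore says little about how much data is needed.

## 5 Estimation

Since there are $2^d$ states, we use linear function approximation.

**Assumption 4. (Regularity)**

(a) $g(s,u)+a\tau(s)\in[\kappa,1-\kappa]^d$ and $\|\tau(s)\|\le\lambda$ for all $s,u,a$.

(b) For a known $\varphi:\mathcal S\to\mathbb R^p$ with $\|\varphi(s)\|\le1$, we have $V^\pi=r+\varphi^\top\beta$ and $\tau=\Theta\varphi$ for some $\beta$ and $\Theta$.

(c) The design $p_z$ is known. The matrices
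$$G=\mathbb E[\{Z-p_z(1|S)\}A\,\varphi(S)\varphi(S)^\top],\qquad \Gamma=\mathbb E[\varphi(S)\{\varphi(S)-\gamma P^\pi\varphi(S)\}^\top]$$
have smallest singular values at least $\sigma$.

The conditions on $G$ and $\Gamma$ quantify instrument strength and coverage. We fix $0<\kappa\le1/10$ and $0<\sigma\le\min(1/12,1-\gamma)$. The letter $C$ denotes a positive constant that depends only on $(\kappa,\sigma,\gamma,T)$ and may change between occurrences. We take $n\ge3$, $d\ge2$ and $1\le\lambda\le\sqrt d$, and write
$$L=\log n,\qquad \mathcal E=\min\{\lambda\sqrt d,\ \lambda^{1/2}L^{3/4},\ L\}.$$

### 5.1 Direct Method Estimator

Split the trajectories into two halves, with empirical averages $\widehat{\mathbb E}_1$ and $\widehat{\mathbb E}_2$. By convention, the inverse of an estimated matrix is set to zero if its smallest singular value is below $\sigma/2$.

On the first half, compute the empirical version $\widehat G$ of $G$ and
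$$\widehat\Theta=\widehat{\mathbb E}_1[\{Z-p_z(1|S)\}S'\varphi(S)^\top]\,\widehat G^{-1}.$$
Let $\widehat\tau(s)$ be the projection of $\widehat\Theta\varphi(s)$ onto the ball of radius $\lambda$.

On the second half, use the *exact shift* $\mathcal K_hf(x)=\tilde f(x+h)$ to form
$$Bf=\sum_a\pi(a|S)\,\mathcal K_{(a-A)\widehat\tau(S)}f(S').$$
Then solve the least-squares temporal difference equations (Bradtke and Barto, 1996):
$$\widehat\Gamma=\widehat{\mathbb E}_2[\varphi(S)\{\varphi(S)-\gamma B\varphi\}^\top],\qquad \widehat\beta=\gamma\,\widehat\Gamma^{-1}\widehat{\mathbb E}_2[\varphi(S)Br].$$
The estimator $\widehat\eta$ is the average of $r+\varphi^\top\widehat\beta$ over the observed initial states, truncated to $[0,(1-\gamma)^{-1}]$.

The exact shift is unbiased, but it can amplify a bounded function by a factor exponential in $\lambda\sqrt d$.

### 5.2 Our Proposal

We add enough noise to bring the shifted state back into the cube, and then extrapolate to zero noise. Suppose $\lambda^2\le L$, and set $\Omega=\sqrt L/\lambda$ and $D=\lceil111^2L/\kappa\rceil$. Define nodes and weights by
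$$t_j=1+\frac\Omega2\Big(1-\cos\frac{j\pi}D\Big),\qquad \omega_j=\prod_{k\ne j}\frac{t_k}{t_k-t_j},\qquad j=0,\dots,D,$$
where $\pi$ in the cosine is the usual constant. For $\|h\|\le\lambda$, let $v_i=|h_i|\,\mathbf 1\{|h_i|\le1/(\Omega+2)\}$. The *extrapolated shift* is
$$\mathcal K_hf(x)=\sum_{j=0}^D\omega_j\tilde f\{y(t_j)\},\qquad y_i(t)=x_i+h_i+tv_i(1-2x_i).\tag{3}$$
Our estimator is that of Section 5.1. It uses (3) when $\lambda^2\le L\le(\lambda d)^{2/3}$, and the exact shift otherwise.

**Theorem 3. (Upper Bound)** *Under Assumptions 1–4,*
$$\mathbb E|\widehat\eta-\eta^\pi|\le Cn^{-1/2}\big(e^{C\mathcal E}+\sqrt d\big).$$

**Remark 3.** No sum over $2^d$ states is needed. Each $\tilde f(w)$ is an integral against the signed product measure $P_w$. One draw from the normalized $|P_w|$ gives an unbiased substitute that obeys the same norm bound in our proof. Theorem 3 therefore also holds with $O(\log n)$ evaluations of $r$ and $\varphi$ per transition.

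### 5.3 Minimax Optimality

Let $\mathcal R_n=\inf_{\widehat\eta}\sup\mathbb E|\widehat\eta-\eta^\pi|$. The supremum is over all problems satisfying Assumptions 1–4, and the estimator is given $r,\pi,\varphi$ and $p_z$.

**Theorem 4. (Lower Bound)** *We have*
$$\mathcal R_n\ge C^{-1}n^{-1/2}e^{\mathcal E/C}.$$
*Moreover, $\mathcal R_n\ge C^{-1}$ whenever $\lambda^2\ge C\log n$. Both statements hold even if $\tau$ is known, $p=1$, $p_1^A-p_0^A=1/3$, and $1/4\le b(s,z,u)\le4/5$ everywhere.*

**Remark 4.** If $d\le\exp(L^{3/4})$, then $\log d\le\mathcal E$, so the two theorems match up to the values of the constants. There are three regimes.

| Sample size | Minimax error, up to constant factors |
|---|---|
| $\log n\le\lambda^2/C$ | $1$ |
| $\lambda^2\le\log n\le(\lambda d)^{2/3}$ | $n^{-1/2}\exp\{\Theta(\lambda^{1/2}\log^{3/4}n)\}$ |
| $\log n\ge(\lambda d)^{2/3}$ | $n^{-1/2}\exp\{\Theta(\lambda\sqrt d)\}$ |

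Asymptotic theory with $d$ fixed sees only the last row.

**Remark 5.** The lower bound does not come from a weak instrument or poor overlap. Changing the mean of a binary coordinate also changes how much it reveals about the confounder. A feature of the confounder's distribution can thus be hidden in untreated transitions and still matter under treatment. The hard reward functions depend on many coordinates. For a function of only $k$ coordinates, the exact shift amplifies by at most $e^{2\lambda\sqrt k}$.

## 6 Extensions

### 6.1 Instruments with No Average Effect on the Action

For a vector state, Assumption 1(b) is not necessary. Fix $s$ and write $\partial Y=\mathbb E[Y|s,Z=1]-\mathbb E[Y|s,Z=0]$.

**Proposition 2.** *Suppose Assumptions 1(a), 2 and 3 hold, $\partial A=0$, and $\varsigma=\partial(AS')$ has at least three nonzero entries. Then $\tau(s)$ is the unique solution of*
$$\partial(S_i'S_j')=\tau_i\varsigma_j+\tau_j\varsigma_i\qquad(i\ne j),$$
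*and (2) holds at $s$.*

### 6.2 Non-Binary Coordinates

Suppose the coordinates take values in general spaces and remain conditionally independent. Let coordinate $i$ have law $Q_i(\cdot|s,u)+a\tau_i(\cdot|s)$, where $\tau_i$ is a signed measure. Wald ratios identify each $\tau_i$. Conditioning on $(A,U)$ then shows that the next-state law under action $a$ is
$$\mathbb E\Big[\bigotimes_i\{\delta_{S_i'}+(a-A)\tau_i(\cdot|s)\}\,\Big|\,S=s\Big].$$
With one coordinate, this covers the distribution-level version of the model of Xu et al. (2023).

## 7 Future Work

We have shown that mean homogeneity identifies policy values in factored confounded MDPs, and we have found the rate at which they can be estimated. Three questions remain. We do not know the sharp constant in the exponent. We do not know whether the term $\sqrt{d/n}$, which comes from estimating $\tau$, is needed for very large $d$. Finally, our tuning constants are chosen for the proofs and have not been tested numerically, so a data-driven choice would be useful.

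---

# SUPPLEMENTARY MATERIAL

## A Proofs of Theorems 1–2 and Proposition 2

We condition on $S=s$ and suppress $s$.

**Lemma 1.** *If $x$ has at least three nonzero entries and $x_iv_j+x_jv_i=0$ for all $i\ne j$, then $v=0$.*

*Proof.* On three indices where $x_i\neq0$, the ratios $v_i/x_i$ have pairwise sums zero, so they vanish. Pairing any other index with one of these gives $v_j=0$. ∎

By (1), with $g=g(U)$,
$$\mathbb E[f(S')|Z=z]=\mathbb E\big[\tilde f(g)+b(z,U)\{\tilde f(g+\tau)-\tilde f(g)\}\big].\tag{4}$$
The quantity $P^\pi f$ is the same expression with $\pi(1|s)$ in place of $b(z,U)$. For $f(x)=x_ix_j$ with $i\ne j$, the difference in braces is
$$\tau_ig_j+\tau_jg_i+\tau_i\tau_j.\tag{5}$$

**Proof of Theorem 1.** In (a), expression (5) is free of $u$. Lemma 1 gives $g(u)=g(u')$, and a product law on $\mathcal S$ is determined by its mean.

For (b), put $e_\pi(u)=\sum_zc(z|s)b(z,u)-\pi(1|s)$, which has mean zero. By (4) and (5), the vector $v=\mathbb E[e_\pi(U)g(U)]$ satisfies $\tau_iv_j+\tau_jv_i=0$. Hence
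$$0=v=\sum_zc(z|s)\,\mathrm{Cov}\{b(z,U),g(U)\}.$$
The two policies give distinct weight vectors that each sum to one, so these vectors are linearly independent. Both covariances therefore vanish. Thus $\mathrm{Cov}\{A,g(U)\}=0$, and $\mathbb E[S'|A]=\mathbb Eg(U)+A\tau$. ∎

**Proof of Theorem 2.** Taking $f(x)=x$ in (4) gives the formula for $\tau$. Given $(A,U)$, the vector $S'+(a-A)\tau$ has independent coordinates and mean $g(U)+a\tau$. By (1),
$$\mathbb E[\tilde f\{S'+(a-A)\tau\}|A,U]=\tilde f\{g(U)+a\tau\}=\sum_xf(x)P(x|s,a,U).$$
Averaging gives (2). The solution is unique because $P^\pi$ is a Markov operator and $\gamma<1$. ∎

**Proof of Proposition 2.** The variable $b(1,U)-b(0,U)$ has mean zero, so $\varsigma=\mathbb E[\{b(1,U)-b(0,U)\}g(U)]$. The equations follow from (4) and (5), and Lemma 1 gives uniqueness. The proof of (2) did not use Assumption 1(b). ∎

## B Proof of Theorem 3

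If $L<\lambda^2$, then $\mathcal E=L$ and the bound follows from truncation. Assume $L\ge\lambda^2$. Throughout, $f$ satisfies $\max_x\|f(x)\|\le1$.

**Step 1. Growth of the multilinear extension.** Directly from the definition,
$$\|\tilde f(w)\|\le\sum_x|P_w(x)|=\prod_i(|w_i|+|1-w_i|).\tag{6}$$
For $g\in[\kappa,1-\kappa]^d$ and $w\in\mathbb C^d$,
$$1+\sum_x\frac{|P_w(x)-P_g(x)|^2}{P_g(x)}=\sum_x\frac{|P_w(x)|^2}{P_g(x)}=\prod_i\Big\{1+\frac{|w_i-g_i|^2}{g_i(1-g_i)}\Big\}\le e^{2\|w-g\|^2/\kappa}.$$
The Cauchy–Schwarz inequality therefore gives
$$\|\tilde f(w)\|\le e^{\|w-g\|^2/\kappa},\qquad \|\tilde f(w)-\tilde f(g)\|^2\le e^{2\|w-g\|^2/\kappa}-1.\tag{7}$$

**Step 2. Size and bias of the shift.** We show that for $\|h\|\le\lambda$ and $X\sim P_g$ with $g\in[\kappa,1-\kappa]^d$,
$$\max_x\|\mathcal K_hf(x)\|\le e^{C\mathcal E},\qquad \|\mathbb E\mathcal K_hf(X)-\tilde f(g+h)\|\le1/n.\tag{8}$$

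When the exact shift is used, $\mathcal E=\lambda\sqrt d$. The bias is zero by (1). By (6), the size is at most $\prod_i(1+2|h_i|)\le e^{2\lambda\sqrt d}$.

When (3) is used, $\mathcal E=\lambda^{1/2}L^{3/4}$. The weights satisfy $\sum_j\omega_jQ(t_j)=Q(0)$ for every polynomial $Q$ of degree at most $D$, and $\omega_j$ has sign $(-1)^j$. Let $\mathsf T_D$ be the Chebyshev polynomial. The polynomial $Q(t)=\mathsf T_D\{1-2(t-1)/\Omega\}$ has $Q(t_j)=(-1)^j$. Using $\operatorname{arccosh}(1+x)\le\sqrt{2x}$, we obtain
$$\sum_j|\omega_j|=\mathsf T_D(1+2/\Omega)\le e^{2D/\sqrt\Omega}.\tag{9}$$

If $|h_i|\le1/(\Omega+2)$, then $y_i(t)\in[0,1]$ for $1\le t\le1+\Omega$. The remaining coordinates satisfy $\sum|h_i|\le(\Omega+2)\lambda^2\le3\lambda\sqrt L$. By (6) and (9),
$$\|\mathcal K_hf(x)\|\le\exp(2D/\sqrt\Omega+6\lambda\sqrt L)\le\exp(C\lambda^{1/2}L^{3/4}).$$

For the bias, let $\Phi(t)=\mathbb E\tilde f\{y(t)\}$, with $x=X$. By (1), this polynomial equals $\tilde f$ at the point with coordinates $g_i+h_i+tv_i(1-2g_i)$. Hence $\Phi(0)=\tilde f(g+h)$, and (7) gives
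$$\|\Phi(t)\|\le\exp\{\lambda^2(1+|t|)^2/\kappa\},\qquad t\in\mathbb C.$$
On the circle $|t|=2e^4\Omega$, this is at most $e^D$, because $1+2e^4<111$ and $\Omega\ge1$.

All nodes lie in $[0,2\Omega]$. By Cauchy's estimates, the remainder of the degree-$D$ Taylor expansion of $\Phi$ at zero is at most $e^D\sum_{k>D}e^{-4k}\le e^{-3D}$ at each node. By (9), the bias is at most $e^{-D}\le1/n$. This proves (8).

**Step 3. Estimation of $\tau$.** Suppose $Mx=y$ and $M$ has smallest singular value at least $\sigma$. With our convention on inverses,
$$\|\widehat M^{-1}\widehat y-x\|\le(2/\sigma)\big(\|\widehat y-y\|+\|\widehat M-M\|\,\|x\|\big).\tag{10}$$
This also holds when the inverse is set to zero, since then $\|\widehat M-M\|\ge\sigma/2$.

Assumptions 1, 2 and 4(b) give $\Theta G=\mathbb E[\{Z-p_z(1|S)\}S'\varphi(S)^\top]$. The integrand has norm at most $\sqrt d$, so $\|\Theta\|\le\sqrt d/\sigma$. Since trajectories are independent, (10) gives
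$$\mathbb E\epsilon\le\mathbb E\|\widehat\Theta-\Theta\|\le C\sqrt{d/n},\qquad \epsilon:=\max_s\|\widehat\tau(s)-\tau(s)\|.$$

**Step 4. Estimation of the value.** Condition on the first half of the data. If $\epsilon>1$, truncation bounds the error by $C\epsilon$.

Suppose $\epsilon\le1$. Given $(S,U,A)$, the next state has a product law with mean $g+A\tau$. The shifted mean $g+A\tau+(a-A)\widehat\tau$ is within $\epsilon$ of $g+a\tau$. By (7) and (8), for $f\in\{r,\varphi\}$,
$$\|Bf\|\le e^{C\mathcal E},\qquad\|\mathbb E[Bf|S]-P^\pi f(S)\|\le n^{-1}+C\epsilon.$$

The Bellman equation gives $\Gamma\beta=\gamma\mathbb E[\varphi(S)P^\pi r(S)]$, so $\|\beta\|\le1/\sigma$. Both $\Gamma$ and the right-hand side are estimated with expected error at most $C(n^{-1/2}e^{C\mathcal E}+\epsilon)$. By (10), the same holds for $\beta$. Finally,
$$|\widehat\eta-\eta^\pi|\le\|\widehat\beta-\beta\|+\Big|n^{-1}\sum_iV^\pi(S_{i,0})-\eta^\pi\Big|.$$
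The last term has expectation at most $Cn^{-1/2}$. Averaging over the first half completes the proof. ∎

## C Proof of Theorem 4

Let $m=\lfloor d/2\rfloor\ge d/3$. Choose $0<\iota\le10^{-4}\lambda$, and set
$$\theta=100\iota/\sqrt m,\qquad J=\iota\sqrt m=\theta m/100,\qquad\rho=1/5,\qquad\rho'=(1+\theta)\rho.$$
Then $\iota\le\sqrt m/4000$, $\theta\le1/40$ and $\theta\sqrt m\le\lambda$.

Let $\mu$ be the uniform law on $\{\pm1\}^m$. Densities and the norms $\|\cdot\|_q$ refer to $\mu$, and $\mu f$ denotes the mean of $f$. Put $\ell_\alpha(w)=\prod_i(1+\alpha w_i)$ and $\ell=\ell_\rho$. The noise operator $N_\alpha$ is convolution with $\ell_\alpha$ under coordinatewise multiplication. It is self-adjoint, $N_\alpha N_{\alpha'}=N_{\alpha\alpha'}$, and $N_\alpha\ell_{\alpha'}=\ell_{\alpha\alpha'}$.

We use Bonami's hypercontractive inequality (O'Donnell, 2014, Chapter 9):
$$\|N_\alpha f\|_2\le\|f\|_{1+\alpha^2},\qquad 0\le\alpha\le1.$$

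**Step 1. Reduction to noise removal.**

**Lemma 2.** *Let $q_0>0$ and $q_1$ be densities with $|q_1-q_0|\le q_0/2$ and $\chi^2(N_\rho q_1\,\|\,N_\rho q_0)\le1/(nT)$. Then*
$$\mathcal R_n\ge C^{-1}\|N_{\rho'}(q_1-q_0)\|_1.$$

*Proof.* We build two models, indexed by $k=0,1$. They share a fixed initial state, and their transitions do not depend on the current state.

Let $U=(\xi,\varepsilon)$, where $\xi$ has density $(2q_0+q_k)/3$ and $\varepsilon\sim\mu$ independently. Let $Z$ be fair, and put
$$b(z,U)=\frac{(1+z)q_0(\xi)}{2q_0(\xi)+q_k(\xi)}\in[1/4,4/5].$$
Code the next state by signs, and group $2m$ of its coordinates into pairs $(y_i,y_i')$. Given $(A,U)$, all coordinates are independent, with
$$\mathbb Ey_i=\tfrac12+\tfrac14\varepsilon_i+2\theta A,\qquad \mathbb Ey_i'=\xi_i(1+6\varepsilon_i)/10.$$
Any remaining coordinate is fair. Let $\pi$ always choose action 1, and let $\varphi\equiv1$.

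All coordinate probabilities lie in $[0.1,0.9]$. In both models, $\tau$ has $m$ entries equal to $\theta$ and the rest zero. Also, $V^\pi-r$ is constant, $p_z^A=(1+z)/3$, $G=1/12$ and $\Gamma=1-\gamma$. Assumptions 1–4 therefore hold for every $r$.

Put $w_i=y_iy_i'$. Given $(\xi,Z,A)$, the pairs are independent and $\mathbb Ew_i=\rho(1+\theta A)\xi_i$. When $A=0$, we also have
$$\mathbb Ey_i=1/2,\qquad\mathbb E[y_iw_i]=\xi_i/10=\mathbb Ey_i\,\mathbb Ew_i.$$
So in that case $y$ is independent of $w$ and has a fixed law.

Given $Z=z$, the density of $\xi$ on the event $A=1$ is $(1+z)q_0/3$ in both models. On the event $A=0$, it is $\{(1-z)q_0+q_k\}/3$. The $\chi^2$ divergence for one transition is therefore
$$\tfrac12\big(\tfrac16+\tfrac13\big)\chi^2(N_\rho q_1\,\|\,N_\rho q_0)\le\frac1{4nT}.$$
The $nT$ triples $(Z,A,S')$ are i.i.d. The full samples thus have divergence at most $e^{1/4}-1<1$, and total variation distance at most $1/2$.

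Take $r=\mathbf 1\{N_{\rho'}(q_1-q_0)(w)>0\}$. The two policy values differ by $\gamma\|N_{\rho'}(q_1-q_0)\|_1/\{6(1-\gamma)\}$. Le Cam's two-point bound proves the lemma. ∎

Taking $q_0=1$ and $q_1=1+\xi_1/(2\sqrt{nT})$ gives
$$\mathcal R_n\ge C^{-1}n^{-1/2}.\tag{11}$$

**Step 2. Hiding a perturbation in a random codebook.**

**Lemma 3.** *Let $f_0\ne0$ be a real function and $F=N_\rho f_0$. Let the integer $M\ge1$ and the set $\mathcal B$ satisfy $M\mu(\mathcal B)^{1+\theta/3}\le2$. Put*
$$\Xi=\mu\Big[\frac{F^2}{\max(M,\ell)}\Big],\qquad\Delta=\big|\mu[(F-\mu F)\mathbf 1_{\mathcal B}]\big|.$$
*Then $\mathcal R_n\ge C^{-1}\Delta/\max\{\|f_0\|_1,\sqrt{n\Xi}\}$.*

*Proof.* By homogeneity, assume $\|f_0\|_1=1$. Draw $x^1,\dots,x^M$ independently from $\mu$, and write $\bar f(w)=M^{-1}\sum_jf(x^jw)$. This operation commutes with the noise operators. For $0\le t\le1/2$, set
$$q_0=\big(1+\overline{\ell_1}+\overline{|f_0|}\big)/3,\qquad q_1=q_0+t\big(\overline{f_0}-\mu f_0\big)/3.$$
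These are densities with $|q_1-q_0|\le tq_0$. Define
$$F'=N_{\rho'}f_0-\mu f_0,\qquad X=\mu\Big[\frac{(\bar F-\mu F)^2}{1+\bar\ell}\Big],\qquad Y=\|\overline{F'}\|_1.$$
The divergence in Lemma 2 is at most $t^2X$, and $\|N_{\rho'}(q_1-q_0)\|_1=tY/3$. We bound the means of $X$ and $Y$ over the codebook.

*The mean of $X$.* Split $F=F_1+F_2$, where $F_1=F\mathbf 1\{\ell>M\}$. Then
$$(\bar F-\mu F)^2\le3\big\{(\overline{F_2}-\mu F_2)^2+(\overline{F_1})^2+(\mu F_1)^2\big\}.$$
The first term in braces has expectation at most $\mu(F_2^2)/M$. By Cauchy–Schwarz,
$$(\overline{F_1})^2\le\bar\ell\cdot\overline{F_1^2/\ell},\qquad(\mu F_1)^2\le\mu(F_1^2/\ell).$$
Hence $\mathbb EX\le6\Xi$.

*The mean of $Y$.* Let $\alpha=1/(1+\theta)$ and $\psi=N_\alpha\mathbf 1_{\mathcal B}\in[0,1]$. Since $N_\alpha F'=F-\mu F$, we have $|\mu(F'\psi)|=\Delta$. Since $2/(1+\alpha^2)\ge1+\theta/3$, hypercontractivity gives $M\mu(\psi^2)\le2$.

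Fix $w$, and let $Y_j=F'(x^jw)$ and $\psi_j=\psi(x^jw)$. The $Y_j$ are independent and centered. Symmetrization and Khintchine's inequality give
$$\mathbb E\Big|\sum_jY_j\Big|\ge\frac1{2\sqrt2}\,\mathbb E\Big(\sum_jY_j^2\Big)^{1/2}.$$
By Cauchy–Schwarz, followed by independence and Jensen's inequality,
$$\mathbb E\Big(\sum_jY_j^2\Big)^{1/2}\ge\sum_j\mathbb E\frac{|Y_j|\psi_j}{(1+\sum_{i\ne j}\psi_i^2)^{1/2}}\ge\frac{M\Delta}{\sqrt3}.$$
Hence $\mathbb EY\ge\Delta/5$.

Some codebook therefore satisfies
$$Y\ge\frac\Delta{10}\Big(1+\frac X{6\Xi}\Big)\ge\frac\Delta{10}\max\Big\{1,\sqrt{\frac X{6\Xi}}\Big\}.$$
Fix it, take $t=\min\{1/2,(nTX)^{-1/2}\}$, and apply Lemma 2. ∎

**Step 3. Radial perturbations.** Let $K(w)$ count the negative entries of $w$. Put $\zeta=\log(3/2)$ and $k_*=2m/5$. Then $\ell(w)=l\{K(w)\}$, where $l(k)=(6/5)^me^{-\zeta k}$ and $l(k_*)\ge e^{m/50}$.

For a real $k_0\le k_*$, take $M=\lceil l(k_0)\rceil$ and $\mathcal B=\{K\le k_0+J\}$. Markov's inequality applied to $\ell$ gives
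$$\mu(\mathcal B)\le\frac{e^{\zeta J}}{l(k_0)}\le e^{-m/60},\qquad M\mu(\mathcal B)^{1+\theta/3}\le2e^{J/2-\theta m/150}\le2.$$
So Lemma 3 applies. If $F=\ell\cdot H(K)$, then
$$\Xi\le\mathbb E\big[H(K)^2e^{-\zeta(K-k_0)_+}\big],\qquad\Delta\ge\mathbb E\big[H(K)\mathbf 1\{K\le k_0+J\}\big]-\|f_0\|_1e^{-m/60}.\tag{12}$$
Here and below, probabilities and expectations are for $K\sim\mathrm{Bin}(m,2/5)$.

**Step 4. The constant lower bound.** Take $\iota=10^{-4}\lambda$, $f_0=\ell_1$, $H=1$ and $k_0=k_*-J/2$. Hoeffding's inequality and $J\ge4000\iota^2$ give
$$\Xi\le\mathbb P(K\le k_*-J/4)+e^{-\zeta J/4}\le2e^{-\iota^2/8},\qquad\Delta\ge1-e^{-\iota^2/2}-e^{-m/60}.$$
Recall that $m\ge\lambda^2/3$. If $\lambda^2\ge C\log n$ with $C$ large, then $n\Xi\le2$ and $\Delta\ge1/2$. Lemma 3 gives $\mathcal R_n\ge C^{-1}$.

**Step 5. The rate.** By (11), we may assume that $\mathcal E$ exceeds a large absolute constant. Take $k_0=k_*$ and $\iota=10^{-4}\min(\lambda,\sqrt L)$. With a new degree $D$, define
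$$D=\Big\lfloor\min\Big\{\frac L6,\Big(\frac{\iota m}{1600}\Big)^{2/3}\Big\}\Big\rfloor,\qquad\delta=(Dm)^{-1/2},\qquad\Lambda=D^{3/4}\iota^{1/2}.$$
Since $L\ge\mathcal E$ and $\iota m\ge J\ge\mathcal E/C$, we have $D\ge1$ and $J\ge2$. Also,
$$\Lambda\ge C^{-1}\min\{\iota^{1/2}L^{3/4},\ \iota\sqrt m\}\ge\mathcal E/C.$$
The bounds $\iota\le\sqrt m/4000$ and $\iota\le10^{-4}\sqrt L$ imply $60\iota^2\le D\le m/200$. Together with the definitions, they give
$$D\sqrt{\delta J}=\Lambda,\qquad D^2\delta\le\Lambda/40,\qquad5\iota^2\le\Lambda/4,\qquad D\delta\le\zeta/4.\tag{13}$$

Choose
$$H(k)=1+\mathsf T_D\big(2e^{\delta(k-k_*)}-1\big).$$
For $k\le k_*$, we have $0\le H(k)\le2$. For $x\ge0$, we use
$$\mathsf T_D(2e^x-1)=\cosh\{2D\operatorname{arccosh}(e^{x/2})\},\qquad\sqrt x\le\operatorname{arccosh}(e^{x/2})\le\sqrt x+x/2.$$
These give
$$\tfrac12e^{2D\sqrt{\delta x}}\le H(k_*+x)\le2e^{2D\sqrt{\delta x}+D\delta x}.\tag{14}$$

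*Construction of $f_0$.* For $0\le j\le D$, the function $\ell e^{j\delta(K-k_*)}$ is a multiple of $\ell_{\alpha_j}$, where $(1-\alpha_j)/(1+\alpha_j)=e^{j\delta-\zeta}$. By (13), $0<\alpha_j\le\rho$. Hence $\ell_{\alpha_j}=N_\rho\ell_{\alpha_j/\rho}$, and $\ell_{\alpha_j/\rho}$ is a density. By Hoeffding's lemma, the multiple is $\mathbb Ee^{j\delta(K-k_*)}\le e^{D/8}$.

The coefficients of the polynomial $\mathsf T_D(2x-1)$ alternate in sign, so their absolute values sum to $\mathsf T_D(3)\le6^D$. Therefore $\ell\cdot H(K)=N_\rho f_0$ for a function with
$$\|f_0\|_1\le1+6^De^{D/8}\le e^{3D}\le\min\{\sqrt n,\ e^{m/60}\}.$$

*Bound on $\Xi$.* By (12)–(14),
$$\Xi\le4\sup_{x\ge0}\exp\big(4D\sqrt{\delta x}-\zeta x/2\big)=4e^{8D^2\delta/\zeta}\le4e^{\Lambda/2}.$$

*Bound on $\Delta$.* For $0<k<m$, the standard Stirling bound gives
$$\mathbb P(K=k)\ge(2m)^{-1/2}e^{-m\,\mathrm{KL}(k/m\,\|\,2/5)}\ge(2m)^{-1/2}e^{-5(k-k_*)^2/m}.$$
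The interval $[k_*+J/2,k_*+J]$ contains at least $J/4$ integers. It thus has probability at least $(\iota/6)e^{-5\iota^2}$. Since $H\ge0$, (12)–(14) give
$$\Delta\ge\frac\iota{12}e^{\sqrt2\Lambda-\Lambda/4}-1\ge C^{-1}e^\Lambda,$$
where the last step uses $\iota\ge10^{-4}$ and the fact that $\Lambda$ is large.

Lemma 3 now yields
$$\mathcal R_n\ge C^{-1}n^{-1/2}e^{3\Lambda/4}\ge C^{-1}n^{-1/2}e^{\mathcal E/C}.$$
Every bound in this section uses a pair of models from Lemma 2. Such pairs share the same $\tau$ and satisfy the restrictions listed in the theorem. This completes the proof. ∎
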